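\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=27mm]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Ba}{\mathbb{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Linear Autoregressions on Circles and Spheres beyond Mixture
Transition Distributions: Existence and Sharp Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This study asks for which scalar coefficients there is a stationary process of
unit vectors whose conditional mean is that of an AR($p$) process. Mixture
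transition distribution models reach only coefficients of $\ell^1$ norm at most
one. We show that every stationary real AR($p$) model exists on the unit sphere
of $\R^d$, $d\ge2$, if and only if $p\le d$. For $p\le d$, it can be given a
transition density exactly when the generating function of its squared impulse
responses has no zero in the closed unit disc. Every stationary complex AR(2)
model exists on the circle with a transition density. For high orders we give a
general sufficient condition, and we find the exact thresholds along a uniformly
random direction in the coefficient space as $p\to\infty$. With complex
coefficients, circular autoregressions exist up to the boundary of stationarity.
With real coefficients, they exist up to the fraction $1/\sqrt2$ of that distance
on the circle, and up to the boundary on every higher-dimensional sphere. Mixture
models cover a vanishing fraction of the distance.\\
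\noindent\textbf{keywords:} autoregression, circular statistics, Markov process,
martingale, mixture transition distribution, stationary process
\end{abstract}

\section{Introduction}

Wind directions, animal headings and many other quantities are recorded as unit
vectors; see \citet{MJ} for their statistical analysis. When they are observed
over time, one would like to use the autoregressive methods of real-valued time
series. The obstacle is that a linear combination of unit vectors, with
independent noise added, is not a unit vector.

Most models avoid the obstacle by giving up linearity in the observations.
\citet{Br} and \citet{FL94} used wrapping and link functions, \citet{WJ} and
\citet{Ka} built first-order Markov processes on the circle, and \citet{ZM}
placed an autoregression on skew-symmetric operators. The circular
autocorrelation function (CACF), which rests on the coefficient of \citet{FL83},
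was computed for first-order processes by \citet{Ho} and \citet{Abe}.

\citet{OS} reached higher orders through the mixture transition distribution
(MTD) of \citet{Ra}. Their CACF, circular partial autocorrelation function
(CPACF) and spectral density resemble those of a real AR($p$) process. The reason
is that the conditional mean of $U_t=e^{\ii\Theta_t}$ is linear in the past. In
their model without reflections,
\begin{equation}\label{eq:AR}
E(U_t\mid U_{t-1},U_{t-2},\dots)=\phi_1U_{t-1}+\dots+\phi_pU_{t-p}.
\end{equation}
This property makes the best predictor linear and gives the Yule--Walker
equations. \citet{Gr} surveyed models of this kind in the first-order case. A
mixture, however, forces $\sum_j|\phi_j|\le1$. Most strongly oscillating AR(2)
models are excluded, and so are most models with many active lags. For finite
state spaces, \citet{RT} enlarged the MTD class by allowing negative weights. On
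the circle, it appears not to be known whether the restriction comes from the
mixture or from the state space. The question concerns more than autocorrelations,
since a rotation at a random constant speed can have any autocorrelation function
\citep[Section 6.1]{BSW}.

In this study, we investigate which stationary coefficient vectors can occur in
\eqref{eq:AR} on the unit sphere of $\R^d$, $d\ge2$. The coefficients are real, or
complex if $d=2$. There are two groups of results.

The first concerns a fixed order. All real stationary AR($p$) models exist if and
only if $p\le d$, and all complex stationary AR(2) models exist on the circle. For
real coefficients and $p\le d$, we give a necessary and sufficient condition for a
transition density, and hence for a likelihood.

The second concerns high orders. Take a uniformly random direction in the
coefficient space and let $p\to\infty$. Along it, mixtures cover a fraction of
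order $\sqrt{(\log p)/p}$ of the distance to the boundary of stationarity. We
prove that the attainable fraction is asymptotically $1$ for complex coefficients
on the circle, $1/\sqrt2$ for real coefficients on the circle, and $1$ for real
coefficients when $d\ge3$. The processes we obtain in this regime are ergodic
Markov processes of order $p$ with uniform marginals and transition densities.

The high-order results rest on a connectedness argument. It turns a bound that
holds with high probability for all innovations of a certain class into a bound
that holds surely for one choice of innovations. The underlying game, in which one
player chooses a line and the other a sign, goes back to \citet{Sp} and
\citet{KS}. \citet{LR} studied the related problem of keeping a continuous
martingale in a convex body. That signs on a circle are easier to balance than
real signs was exploited in discrepancy theory by \citet{CGRT} and \citet{GK}. We
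are not aware of earlier work on the existence problem for \eqref{eq:AR} beyond
mixtures.

Section~\ref{sec:2} defines the models and their transition densities.
Section~\ref{sec:3} treats a fixed order, and Section~\ref{sec:4} treats high
orders. Section~\ref{sec:5} concludes. The proofs are collected in
Appendix~\ref{sec:A}.

\section{Linear Autoregressions on a Circle and a Sphere}\label{sec:2}

Let $d\ge2$, and let $\Sp$ and $\Ba$ be the unit sphere and the closed unit ball
of $\R^d$. For $d=2$ we identify $\R^2$ with $\C$. The vector
$\phi=(\phi_1,\dots,\phi_p)^T$ is real, except that it may be complex when $d=2$.
Put
\[
\varphi(z)=\sum_{j=1}^p\phi_jz^j,\qquad
\psi(z)=\frac1{1-\varphi(z)}=\sum_{j\ge0}\psi_jz^j .
\]
We call $\phi$ \emph{stationary} if $1-\varphi$ has no zero in the closed unit
disc. We write $B$ for the companion matrix, whose first row is $\phi^T$.

\begin{dfn}
A stationary $\phi$ is \emph{attainable} on $\Sp$ if some strictly stationary
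$\Sp$-valued process $\{U_t\}_{t\in\mathbb Z}$ satisfies \eqref{eq:AR}. It is
\emph{regular} on $\Sp$ if this process can be chosen to be an ergodic $p$th-order
Markov process with a bounded transition density and a law invariant under
$SO(d)$.
\end{dfn}

\subsection{Second-order structure}

For a process satisfying \eqref{eq:AR}, let $\F_t=\sigma(U_s,s\le t)$, let $m_t$
be the right side of \eqref{eq:AR}, and put $\xi_t=U_t-m_t$. The innovations
$\xi_t$ are martingale differences, and
\begin{equation}\label{eq:MA}
U_t=\sum_{j\ge0}\psi_j\xi_{t-j},\qquad E(|\xi_t|^2\mid\F_{t-1})=1-|m_t|^2 .
\end{equation}
The proportion of variance explained by the past is
$R^2=E|m_t|^2=1-(\sum_j|\psi_j|^2)^{-1}$.

Let $\rho_k$ and $\phi_{kk}$ be the autocorrelations and partial autocorrelations
of the ordinary AR($p$) process with coefficients $\phi$. On the circle,
\eqref{eq:MA} gives $E(U_{t+k}\overline{U_t})=\rho_k$. If the law is rotation
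invariant, the marginals are uniform and $E(U_{t+k}U_t)=0$. The lag $k$ covariance
matrix of $(\cos\Theta_t,\sin\Theta_t)^T$ is then the matrix of multiplication by
$\rho_k/2$. The determinant formulas of \citet{OS} therefore give
\[
\text{CACF: } r^{(C)}_k=|\rho_k|^2,\qquad
\text{CPACF: } \psi^{(C)}_k=|\phi_{kk}|^2 .
\]
Thus every regular $\phi$ yields a circular model with explicit correlograms.

\begin{rem}[MTD-AR($p$) case]\label{rem:MTD}
Let $0<\|\phi\|_1<1$. Choose the lag $j$ with probability $|\phi_j|/\|\phi\|_1$,
and add to $\Theta_{t-j}$ an independent angle with first trigonometric moment
$\|\phi\|_1\phi_j/|\phi_j|$. This MTD model satisfies \eqref{eq:AR}. Conversely,
if $(U_1,\dots,U_p)$ has full support in $\Sp^p$, then $|m_t|\le1$ forces
$\|\phi\|_1\le1$. A model that goes beyond mixtures must therefore exclude some
strings of $p$ directions.
\end{rem}

\subsection{Transition densities built from chords}

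For $|m|<1$ and $u\in\Sp$, let $\ell(m,u)>0$ be defined by
$m+\ell(m,u)u\in\Sp$. Writing $\ell_\pm=\ell(m,\pm u)$, we have
$\ell_+\ell_-=1-|m|^2$ and $\ell_++\ell_-\le2$. The \emph{chord law} through $m$
with direction $u$ gives probability $\ell_\mp/(\ell_++\ell_-)$ to the point
$m\pm\ell_\pm u$. Its mean is $m$ and its covariance matrix is $(1-|m|^2)uu^T$.

A state is a vector $x=(x_1,\dots,x_p)\in\Ba^p$, with the latest value first. Put
$m(x)=\sum_j\phi_jx_j$. If $|m(x)|<1$, the \emph{successor} of $x$ in direction
$u$ is
\[
x^u=\bigl(m(x)+\ell(m(x),u)u,\ x_1,\dots,x_{p-1}\bigr).
\]
Rotations act on all coordinates of a state simultaneously.

\begin{lem}\label{lem:1}
Let $\phi$ be stationary, and let $K\subset\Sp^p$ be nonempty, compact and
rotation invariant. Suppose that every $x\in K$ satisfies $|m(x)|<1$ and has a
direction $u$ for which $x^u$ and $x^{-u}$ are interior points of $K$ in $\Sp^p$.
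Then $\phi$ is regular. With respect to the uniform distribution on $\Sp$, the
transition density is
\begin{equation}\label{eq:density}
f(y\mid x)=\frac{1-|m(x)|^2}{|y-m(x)|^d}\;
\chi\!\left(x,\frac{y-m(x)}{|y-m(x)|}\right),\qquad x\in K,
\end{equation}
where $\chi$ is continuous and $\chi(x,\cdot)$ is an even probability density on
$\Sp$.
\end{lem}

On the circle, \eqref{eq:density} is a wrapped Cauchy density multiplied by a
weight that does not change its first moment. For $\chi\equiv1$, it is the
classical description of the Poisson kernel by random chords \citep{AKS}.

\section{Attainable Structures for a Fixed Order}\label{sec:3}

\subsection{Second-order processes on the circle}

At order two, the circle imposes no restriction.

\begin{thm}\label{th:1}
Every stationary $\phi\in\C^2$ is regular on the circle.
\end{thm}

\begin{rem}[AR(2) case]
The damped oscillation $\phi=(1.6,-0.8)^T$ has $\|\phi\|_1=2.4$, so it is not a
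mixture. Let $\Theta_t-\Theta_{t-1}=\pm\arccos(8/9)$, where the sign repeats the
previous sign with probability $0.9$. This process satisfies \eqref{eq:AR}. The
proof of Theorem~\ref{th:1} spreads the two increments over two arcs without
changing the conditional mean. The CPACF is $64/81,\ 16/25,\ 0,\ 0,\dots$.
\end{rem}

\subsection{The order and the dimension}

The next theorem shows that order two is the limit for the circle, and it gives
the limit for every sphere.

\begin{thm}\label{th:2}
Let $d\ge2$. Every stationary $\phi\in\R^p$ is attainable on the unit sphere of
$\R^d$ if and only if $p\le d$. If $p>d$, the stationary vectors that are not
attainable form a nonempty open set.
\end{thm}

\subsection{Existence of a transition density}

An attainable model need not have a likelihood. The deciding function is
\[
H(z)=\sum_{j\ge0}\psi_j^2z^j .
\]

\begin{thm}\label{th:3}
Let $\phi\in\R^p$ be stationary and $d\ge2$.
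\begin{itemize}
\item[(a)] If $H$ has a zero in the closed unit disc, then no stationary
$\Sp$-valued process satisfying \eqref{eq:AR} has an absolutely continuous law for
$(U_1,\dots,U_{2p})$.
\item[(b)] If $H$ has no zero in the closed unit disc and $p\le d$, then $\phi$ is
regular.
\end{itemize}
Thus, for $p\le d$, $\phi$ is regular if and only if $H(z)\ne0$ for all $|z|\le1$.
\end{thm}

\begin{rem}[AR(3) case]
Let $1-\varphi(z)=(1-rz)^3$ with $-1<r<1$. Then
\[
H(z)=\frac{1+4r^2z+r^4z^2}{(1-r^2z)^5}.
\]
For $d\ge3$ the model is always attainable. It is regular exactly when
$r^2<2-\sqrt3$, that is, when $|r|<0.5176\ldots$. For larger $|r|$ it has no
transition density in any dimension.
\end{rem}

\section{Attainable Structures for High Orders}\label{sec:4}

We now fix $d$ and allow $p$ to be large.

\subsection{A general sufficient condition}

Split the coefficients as $\phi=\alpha+\beta$. The part $\alpha$ will be measured
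in $\ell^1$, as in a mixture, and the part $\beta$ in $\ell^2$. Define $b_j$ and
$\delta_T$ by
\[
\sum_{j\ge1}b_jz^j=\psi(z)\sum_{j=1}^p\beta_jz^j,\qquad
\delta_T=\sup_{n\ge T}\|\beta^TB^n\|_1 .
\]
The number $\delta_T$ measures the influence of the initial state after $T$ steps.
It tends to zero geometrically when $\phi$ is stationary.

We call a finitely supported law on $\R^d$ \emph{admissible} if it has the
following two properties. It is a mixture of centred laws, each carried by a
segment of length at most $2$. Its covariance matrix is at most $I_d/(d-1)$. A
finite random sequence is admissible if the conditional law of each term, given
the earlier terms, is admissible. Such a sequence need not come from a process on
the sphere. The following lemma is the main tool.

\begin{lem}\label{lem:2}
Let $\phi=\alpha+\beta$ be stationary. Let $T\ge p$ and $r_0\ge0$ satisfy
$\|\alpha\|_1+\delta_T+r_0<1$. Suppose that every admissible sequence
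$\xi_1,\dots,\xi_{2T}$ satisfies
\begin{equation}\label{eq:hyp}
P\Bigl(\max_{t\le2T}\Bigl|\sum_{j=1}^{t-1}b_j\xi_{t-j}\Bigr|>r_0\Bigr)\le\frac18 .
\end{equation}
Then $\phi$ is regular.
\end{lem}

\begin{thm}\label{th:4}
Let $\phi=\alpha+\beta$ be stationary. If, for some $T\ge p$,
\[
\|\alpha\|_1+\delta_T+\|b\|_2\Bigl(\sqrt d+\sqrt{2\log(16T)}\Bigr)<1,
\]
then $\phi$ is regular.
\end{thm}

The choice $\beta=0$ gives the MTD condition $\|\phi\|_1<1$. The choice $\alpha=0$
gives a condition on the explained variance.

\begin{cor}\label{cor:1}
Fix $d\ge2$ and $\epsilon\in(0,1)$. For all sufficiently large $p$, every $\phi$
with
\[
\max_{|z|=1}|\varphi(z)|\le1-\epsilon
\quad\text{and}\quad R^2\le\frac{1-\epsilon}{2\log p}
\]
is regular.
\end{cor}

\subsection{Sharp thresholds}

Consider the coefficients
\begin{equation}\label{eq:random}
\phi_j=\frac{\tau g_j}{\sqrt{p\log p}},\qquad j=1,\dots,p,
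\end{equation}
where $g_1,\dots,g_p$ are independent standard normal variables. They are either
all real or all circularly symmetric complex, with $E|g_j|^2=1$. The direction of
$\phi$ is uniform, and $\tau$ sets the distance from the origin. The coefficients
are drawn once and are then the fixed parameters of the time series.

\begin{thm}\label{th:5}
Fix $\tau>0$ and $d\ge2$. The following statements about \eqref{eq:random} hold
with probability tending to one as $p\to\infty$.
\begin{itemize}
\item[(a)] In both cases, $\phi$ is stationary if $\tau<1$, and it is not
stationary if $\tau>1$.
\item[(b)] In the complex case, $\phi$ is regular on the circle if $\tau<1$.
\item[(c)] In the real case, $\phi$ is regular on the circle if $\tau<1/\sqrt2$,
and it is not attainable on the circle if $1/\sqrt2<\tau<1$.
\item[(d)] In the real case with $d\ge3$, $\phi$ is regular if $\tau<1$.
\end{itemize}
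\end{thm}

\begin{rem}[Comparison with mixtures]
Under \eqref{eq:random}, $\|\phi\|_1$ is of order $\tau\sqrt{p/\log p}$. Mixtures
therefore stop at $\tau$ of order $\sqrt{(\log p)/p}$. For $\tau<1$,
Lemma~\ref{lem:4} in the Appendix gives $R^2\log p\to\tau^2$ and
$\max_{|z|=1}|\varphi(z)|\le(1+\tau)/2$. By (c), the factor $2$ in
Corollary~\ref{cor:1} cannot be replaced by a smaller constant on the circle.
\end{rem}

\begin{rem}[Real and complex coefficients]
The difference between (b) and (c) arises as follows. There are histories in which
the forecast for one future time is held close to the circle. The innovations must
then be almost tangent to the circle at that point. With real coefficients, all
other forecasts move along a single line, and their variance along it is doubled.
Complex coefficients rotate the innovations and remove this effect.
\end{rem}

\section{Conclusion}\label{sec:5}

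This study showed that the $\ell^1$ restriction of circular MTD models is not a
restriction of the circle. The whole real stationarity region is attainable
exactly when $p\le d$, and in that range the zeros of $H$ decide whether a
transition density exists. For high orders, we found the asymptotic limits of
existence along random directions.

Several limitations remain. We did not describe the attainable set exactly for a
fixed $p>d$, and Theorem~\ref{th:5} leaves out the critical values of $\tau$.
Matrix coefficients, which include the reflections allowed by \citet{OS}, were not
treated. The transition densities of Section~\ref{sec:3} are explicit, whereas
those of Section~\ref{sec:4} come from an existence argument. By
Remark~\ref{rem:MTD}, the support depends on $\phi$ once $\|\phi\|_1>1$, so
likelihood inference needs a separate study.

\appendix
\section{Appendix}\label{sec:A}

\subsection{Proofs for Sections \ref{sec:2} and \ref{sec:3}}

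\noindent\textbf{Proof of Lemma~\ref{lem:1}}
For $x\in K$, let $\chi(x,\cdot)$ be the probability density proportional to
\[
\min\{1,\ \operatorname{dist}(x^u,\Sp^p\setminus K),\
\operatorname{dist}(x^{-u},\Sp^p\setminus K)\}.
\]
The normalizing constant is continuous and positive on $K$, so $\chi$ is
continuous. Draw $u$ from $\chi(x,\cdot)$, and then draw $y$ from the chord law
through $m=m(x)$ with direction $u$. The mean of $y$ is $m$, and the new state
lies in $K$.

Since $\chi(x,\cdot)$ is even, the direction $u=(y-m)/|y-m|$ has density
$2\chi(x,u)\ell_-/(\ell_++\ell_-)$. The map $y\mapsto u$ is a diffeomorphism of
$\Sp$. Its Jacobian is
$\langle u,y\rangle\ell_+^{1-d}=\frac12(\ell_++\ell_-)\ell_+^{1-d}$. The product
of these two expressions is \eqref{eq:density}, which is continuous and bounded on
$\Sp\times K$.

We have defined a Feller kernel on the compact set $K$ that commutes with
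rotations. It has an ergodic invariant probability measure $\pi$. This measure is
absolutely continuous, because the $p$-step kernel has a density. Each rotation of
$\pi$ is also ergodic and invariant, so it equals $\pi$ or is singular to $\pi$.
Rotations act continuously in total variation on absolutely continuous measures,
and $SO(d)$ is connected. Hence $\pi$ is rotation invariant. The stationary chain
with marginal $\pi$ has all the required properties. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem~\ref{th:1}}
For $x\in\Sp^2$, put $w=x_1\overline{x_2}$. Then $m(x)=x_1M(w)$, where
$M(w)=\phi_1+\phi_2\overline w$. Stationarity gives $|\phi_2|<1$, $|\rho_1|<1$ and
the Yule--Walker equation $M(\rho_1)=\rho_1$. Write $\phi_2=|\phi_2|e^2$ with
$|e|=1$, and write $w=\rho_1+e(a+\ii b)$ with $a,b$ real. Then
\[
M(w)=\rho_1+|\phi_2|\,e\,(a-\ii b).
\]
If $b=0$, then $M(w)=(1-|\phi_2|)\rho_1+|\phi_2|w$ lies in the open unit disc. By
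compactness, there is $\delta>0$ such that $|m(x)|<1$ on
$K=\{x\in\Sp^2:|b|\le\delta\}$. The set $K$ is nonempty, compact and rotation
invariant.

Take $u=x_1e$. For both successors, the new value of $w$ differs from $M(w)$ by a
real multiple of $e$. The new value of $b$ is therefore $-|\phi_2|b$, whose
modulus is less than $\delta$. Lemma~\ref{lem:1} applies. \hfill$\square$

\medskip
For the next two proofs, $\phi$ is real. Let $G(x)=(\langle x_i,x_j\rangle)_{i,j\le p}$
be the Gram matrix of a state, and put $G_t=G(U_t,\dots,U_{t-p+1})$. Let
$\Sigma=(\rho_{i-j})_{i,j\le p}$, which is positive definite, and let $J$ be the
matrix whose only nonzero entry is $J_{11}=1$. On symmetric matrices define
\[
\mathcal BD=BDB^T,\qquad \mathcal LD=\mathcal BD-(\mathcal BD)_{11}J .
\]
The Yule--Walker equations give $\Sigma=\mathcal L\Sigma+J$ and
$\phi^T\Sigma\phi<1$. Every process satisfying \eqref{eq:AR} has
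\begin{equation}\label{eq:G1}
E(G_{t+1}-\Sigma\mid\F_t)=\mathcal L(G_t-\Sigma).
\end{equation}
Let $x\in\Sp^p$ satisfy $|m(x)|^2=\phi^TG(x)\phi<1$, and let $u$ be orthogonal to
$x_1,\dots,x_{p-1}$. Such a $u$ exists when $p\le d$. Both endpoints of the chord
have the same inner products with $x_1,\dots,x_{p-1}$ as $m(x)$. Hence
\begin{equation}\label{eq:G2}
G(x^{\pm u})-\Sigma=\mathcal L(G(x)-\Sigma).
\end{equation}

\medskip\noindent\textbf{Proof of Theorem~\ref{th:2}}
Let $p\le d$. The set $\{x\in\Sp^p:G(x)=\Sigma\}$ is nonempty and compact, and on
it the vectors $x_j$ are linearly independent. Choose $u$ uniformly among the unit
vectors orthogonal to $x_1,\dots,x_{p-1}$, and use the chord law. By
\eqref{eq:G2}, this defines a Feller kernel on the set. Any invariant probability
measure gives a process satisfying \eqref{eq:AR}.

The attainable vectors form a closed subset of the stationary ones. Indeed, the
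stationary laws on $\Sp^{\mathbb Z}$ are weakly compact, and \eqref{eq:AR} can be
tested against continuous functions of finitely many past values. It remains to
find one vector that is not attainable when $p>d$.

\emph{Step 1: the coefficients.} Let $j$ and $k$ run over the $p$ numbers
$-\frac{p-1}2,-\frac{p-1}2+1,\dots,\frac{p-1}2$. Put
\[
\lambda_j=e^{\ii j\theta},\qquad
c_j=\prod_{k\ne j}(1-\lambda_k/\lambda_j)^{-1},\qquad
\gamma_l=\sum_{j-k=l}c_j\overline{c_k}.
\]
As $\theta\downarrow0$, we have $c_j\sim(\ii\theta)^{1-p}\prod_{k\ne j}(j-k)^{-1}$.
Hence $\theta^{2p-2}c_j\overline{c_k}$ tends to a nonzero real number of sign
$(-1)^{j-k}$. We can therefore fix $\theta$, with $\theta/\pi$ irrational, such
that $\gamma_l\ne0$ for all $|l|\le p-1$.

For $r=1-\varepsilon\in(0,1)$, define a real stationary $\phi$ by
$1-\varphi(z)=\prod_j(1-r\lambda_jz)$. Partial fractions give
$\psi_n=r^n\sum_jc_j\lambda_j^n$ for $n\ge1-p$, where $\psi_n=0$ for $n<0$.
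Suppose that $\phi$ is attainable for arbitrarily small $\varepsilon$. Below, the
constants in $O(\cdot)$ depend only on $p$ and $\theta$.

\emph{Step 2: the forecasts stay close to the sphere.} Put
\[
A_j(t)=c_j\sum_{s\ge0}(r\lambda_j)^s\xi_{t-s}\in\C^d,\qquad
M_{jk}(t)=A_j(t)^T\overline{A_k(t)} .
\]
Then $A_{-j}=\overline{A_j}$, and the $p\times p$ matrix $M(t)$ has rank at most
$d$. By \eqref{eq:MA}, $r^n\sum_j\lambda_j^nA_j(t)=E(U_{t+n}\mid\F_t)$ for
$n\ge1-p$. Consider the real trigonometric polynomial
\[
F_t(\omega)=\Bigl|\sum_je^{\ii j\omega}A_j(t)\Bigr|^2
=\sum_{j,k}M_{jk}(t)e^{\ii(j-k)\omega},
\]
whose degree is at most $p-1$. It satisfies $F_t(n\theta)=r^{-2n}$ for
$1-p\le n\le0$, and $F_t(n\theta)\le r^{-2n}$ for $n\ge1$.

There is an integer $N$ such that every real trigonometric polynomial $q$ of
degree at most $p-1$ satisfies
\[
\|q\|_\infty\le N\Bigl(\sum_{n=1-p}^0|q(n\theta)|
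+\sum_{n=1}^N\max\{q(n\theta),0\}\Bigr).
\]
Otherwise, normalized counterexamples would have a nonzero limit point $q$. This
$q$ would be nonpositive on a dense set and would vanish at $p$ distinct points of
the circle. It would thus have $2p$ zeros counted with multiplicity, which is
impossible. Applying the inequality to $F_t-1$, we obtain
\begin{equation}\label{eq:flat}
\|F_t-1\|_\infty=O(\varepsilon)\quad\text{almost surely.}
\end{equation}

\emph{Step 3: the rank.} Put $v_t=E(|\xi_t|^2\mid\F_{t-1})$. From
$A_j(t)=r\lambda_jA_j(t-1)+c_j\xi_t$ we get
\[
M_{jk}(t)=r^2\lambda_j\overline{\lambda_k}M_{jk}(t-1)
+c_j\overline{c_k}\,v_t+D_{jk}(t).
\]
Here $D_{jk}(t)=y_j\overline{c_k}+c_j\overline{y_k}$ is a martingale difference,
with
\[
y_j=r\lambda_jA_j(t-1)^T\xi_t+\tfrac12c_j(|\xi_t|^2-v_t).
\]
Since $c_{-j}=\overline{c_j}$ and $y_{-j}=\overline{y_j}$,
\[
F_t(\omega)-E(F_t(\omega)\mid\F_{t-1})
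=2\Bigl(\sum_jc_je^{\ii j\omega}\Bigr)\Bigl(\sum_jy_je^{\ii j\omega}\Bigr).
\]
The right side is a fixed injective linear function of $(y_j)$. Hence
\eqref{eq:flat} gives $D_{jk}(t)=O(\varepsilon)$ almost surely.

Put $V_l=\sum_{s\ge0}(r^2e^{\ii l\theta})^sv_{-s}$. Solving the recursion and
using the orthogonality of martingale differences, we find
\[
\|M_{jk}(0)-c_j\overline{c_k}V_{j-k}\|_{L^2}
=O\bigl(\varepsilon/\sqrt{1-r^4}\bigr)=O(\sqrt\varepsilon).
\]
Sum over $j-k=l$ and use \eqref{eq:flat} again. This gives $\gamma_0V_0\to1$ and
$\gamma_lV_l\to0$ for $l\ne0$, in $L^2$ as $\varepsilon\to0$. Therefore $M(0)$
converges in $L^2$ to the invertible matrix
$\operatorname{diag}(|c_j|^2/\gamma_0)$. Its rank is at most $d$, so $p\le d$.
\hfill$\square$

\medskip\noindent\textbf{Proof of Theorem~\ref{th:3}}
The spectral radius of $\mathcal B$ is less than one, and
$(\mathcal B^nJ)_{11}=\psi_n^2$. Since $\mathcal L$ is a rank-one perturbation of
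$\mathcal B$, for $|z|\le1$ we have
\[
\det(I-z\mathcal L)
=\det(I-z\mathcal B)\bigl\{1+z\bigl(\mathcal B(I-z\mathcal B)^{-1}J\bigr)_{11}\bigr\}
=\det(I-z\mathcal B)\,H(z).
\]
Thus $H$ has no zero in the closed unit disc if and only if the spectral radius of
$\mathcal L$ is less than one.

(b) Choose a norm in which $\mathcal L$ is a strict contraction, and put
$K=\{x\in\Sp^p:\|G(x)-\Sigma\|\le\delta\}$. This set is nonempty because
$p\le d$. For small $\delta>0$, we have $|m(x)|<1$ on $K$. By \eqref{eq:G2},
Lemma~\ref{lem:1} applies.

(a) We use an unstable mode in the manner of \citet{BK}. There are $\mu\in\C$ with
$|\mu|\ge1$ and a nonzero linear functional $\Lambda$ with
$\Lambda\mathcal L=\mu\Lambda$. Put $\eta_t=\Lambda(G_t-\Sigma)$. By
\eqref{eq:G1} and stationarity,
\[
E|\eta_{t+1}-\mu\eta_t|^2=(1-|\mu|^2)E|\eta_t|^2\le0 .
\]
Hence $\eta_{2p}=\mu^p\eta_p$ almost surely.

Suppose that $(U_1,\dots,U_{2p})$ has an absolutely continuous law. This
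polynomial identity then holds on a set of positive measure in the connected
analytic manifold $\Sp^{2p}$, and hence everywhere. Its two sides involve disjoint
variables, so $\Lambda(G(x))$ is constant on $\Sp^p$. Taking $x_j=\pm e$ for one
unit vector $e$ and all choices of signs, we see that $\Lambda$ vanishes on
symmetric matrices with zero diagonal.

Finally, $(\mathcal LD)_{11}=0$ and $(\mathcal LD)_{kk}=D_{k-1,k-1}$ for $k\ge2$.
Hence $\mathcal L^pD$ has zero diagonal for every $D$. It follows that
$\Lambda=\mu^{-p}\Lambda\mathcal L^p=0$, a contradiction. \hfill$\square$

\subsection{Proofs for Section \ref{sec:4}}

Suppose that $\xi_t$ is either an admissible sequence or the innovation sequence
of a process satisfying \eqref{eq:AR}. Then $|\xi_t|\le2$ and
$E(|\xi_t|^2\mid\F_{t-1})\le1$. By Hoeffding's lemma,
$E(e^{\langle a,\xi_t\rangle}\mid\F_{t-1})\le e^{|a|^2/2}$ for all $a\in\R^d$.
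Theorem 2.1 of \citet{HKZ} then implies, for every deterministic real linear map
$A$ applied to the whole sequence,
\begin{equation}\label{eq:HKZ}
P\bigl(|A\xi|>\|A\|_{\mathrm{HS}}+\sqrt{2x}\,\|A\|\bigr)\le e^{-x},\qquad x>0 .
\end{equation}
Here $\|A\|_{\mathrm{HS}}$ and $\|A\|$ are the Hilbert--Schmidt and operator
norms. Infinite sequences are covered by truncation. For
$A\xi=\sum_ja_j\xi_{t-j}$, these norms are at most $\sqrt d\,\|a\|_2$ and
$\|a\|_2$.

We also use the inequality of \citet{Fr}. If a real martingale $M$ starts at zero,
has increments bounded by $b$ and has predictable quadratic variation at most $v$,
then
\begin{equation}\label{eq:Fr}
P(M\ge x)\le\exp\{-x^2/(2v+2bx/3)\},\qquad x>0 .
\end{equation}

\medskip\noindent\textbf{Proof of Lemma~\ref{lem:2}}
For $x\in(\R^d)^p$ and an admissible sequence, solve
$X_t=\sum_j\phi_jX_{t-j}+\xi_t$ with $(X_0,\dots,X_{1-p})=x$. Let
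$\mathbf x_t=(X_t,\dots,X_{t-p+1})$, and write $\beta^Tx=\sum_j\beta_jx_j$. Then
\[
y_t:=\beta^T\mathbf x_{t-1}=\beta^TB^{t-1}x+\sum_{j=1}^{t-1}b_j\xi_{t-j}.
\]

\emph{Step 1: a value function.} Fix $r$ with $r_0+\delta_T<r<1-\|\alpha\|_1$. Let
$h$ be $0$ on $[0,r_0+\delta_T]$, $1$ on $[r,\infty)$, and linear in between. Put
\[
V(x)=\sup E\,h\bigl(\max_{t\le T}|y_t|\bigr),
\]
where the supremum is over admissible sequences of length $T$. The function $V$ is
Lipschitz and rotation invariant, and $V(0)\le1/8$ by \eqref{eq:hyp}.

Let $x\in\Ba^p$, and take any admissible sequence of length $T$. Continue each of
its finitely many outcomes by a sequence that nearly attains $V(\mathbf x_T)$. The
result is admissible, and $|\beta^TB^{t-1}x|\le\delta_T$ for $t>T$. Thus
\eqref{eq:hyp} gives $EV(\mathbf x_T)\le1/8$.

Put $C=\{x\in\Ba^p:V(x)\le1/2\}$. By Markov's inequality, for every $x\in C$ and
every admissible sequence,
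\begin{equation}\label{eq:fail}
P\Bigl(\max_{t\le T}|y_t|\ge r\ \text{ or }\ V(\mathbf x_T)\ge\tfrac12\Bigr)
\le\frac12+\frac14<1 .
\end{equation}

\emph{Step 2: from positive probability to certainty.} Define
$W_0=\{x\in\Ba^p:V(x)<1/2\}$ and
\[
W_n=\{x\in\Ba^p:\ |\beta^Tx|<r,\ \text{and }x^u,x^{-u}\in W_{n-1}
\text{ for some }u\in\Sp\}.
\]
The successors are defined here, because $|m(x)|\le\|\alpha\|_1+|\beta^Tx|<1$. By
induction, each $W_n$ is rotation invariant and open in $\Ba^p$. We claim that
$C\subset W_T$.

Let $x\in\Ba^p\setminus W_n$ satisfy $|\beta^Tx|<r$. The set
$N=\{u\in\Sp:x^u\notin W_{n-1}\}$ is closed, and $N\cup(-N)=\Sp$. Every great
circle is connected and symmetric. It therefore meets $N\cap(-N)$.

Let $A$ be a positive semidefinite matrix of trace one. Its second smallest
eigenvalue is at most $1/(d-1)$. Use the great circle spanned by eigenvectors of
the two smallest eigenvalues. It contains some $u\in N\cap(-N)$, and
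$u^TAu\le1/(d-1)$. By the minimax theorem and Carath\'eodory's theorem, there is a
finitely supported law on $N\cap(-N)$ with $E(uu^T)\le I_d/(d-1)$.

Mix the chord laws through $m(x)$ according to this law, and subtract $m(x)$. We
obtain an admissible law under which the next state surely lies in
$\Ba^p\setminus W_{n-1}$.

Now start from $x\in\Ba^p\setminus W_T$. Use these laws as long as $|y_t|<r$, and
put $\xi_t=0$ afterwards. This sequence is admissible, and the event in
\eqref{eq:fail} occurs surely. Hence $x\notin C$, which proves the claim.

\emph{Step 3: an invariant set.} Put $K_T=C\cap\Sp^p$. Starting at $0\in W_T$ and
following $T\ge p$ suitable successors, we arrive in $W_0\cap\Sp^p$. Hence $K_T$
is nonempty.

Suppose that $n\ge1$ and that $K_n\subset W_n\cap\Sp^p$ is compact and rotation
invariant. The open set $W_{n-1}\cap\Sp^p$ is exhausted by the interiors of an
increasing sequence of compact rotation invariant subsets. By compactness of
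$K_n$, one of these subsets, say $K_{n-1}$, has the following property: every
$x\in K_n$ has a direction $u$ with $x^{\pm u}$ in the interior of $K_{n-1}$.

At the last stage, $K_0\subset W_0\cap\Sp^p\subset K_T$. Therefore
$K=K_1\cup\dots\cup K_T$ satisfies the assumptions of Lemma~\ref{lem:1}.
\hfill$\square$

\medskip\noindent\textbf{Proof of Theorem~\ref{th:4}}
Put $r_0=\|b\|_2(\sqrt d+\sqrt{2\log(16T)})$. Inequality \eqref{eq:HKZ} and a
union bound over $t\le2T$ give \eqref{eq:hyp}. \hfill$\square$

\medskip
From now on, $L=\log p$, $T=\lceil pL^2\rceil$, $\alpha=0$ and $\beta=\phi$. Thus
$b_j=\psi_j$ for $j\ge1$.

\begin{lem}\label{lem:3}
If $\max_{|z|=1}|\varphi(z)|\le1-\epsilon$, then $\phi$ is stationary and
$\delta_T\le p^{3/2}\epsilon^{-2}(1+\epsilon)^{1-T/p}$. In particular,
$\delta_T\to0$ as $p\to\infty$ for fixed $\epsilon$.
\end{lem}
\noindent\textbf{Proof}
By the maximum principle, $|\varphi(z)|\le(1-\epsilon)\max\{1,|z|^p\}$. Thus
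$|\psi(z)|\le\epsilon^{-2}$ for $|z|^p\le1+\epsilon$, and Cauchy's estimate gives
$|\psi_j|\le\epsilon^{-2}(1+\epsilon)^{-j/p}$. For $x\in\Ba^p$,
\[
\phi^TB^nx=\sum_{s=1}^p\psi_{n+1-s}\sum_{j=s}^p\phi_jx_{j-s+1}.
\]
Each inner sum has norm at most $\|\phi\|_1\le\sqrt p\,\|\phi\|_2\le\sqrt p$. The
bound follows. \hfill$\square$

\medskip\noindent\textbf{Proof of Corollary~\ref{cor:1}}
We have $\|b\|_2^2=R^2/(1-R^2)$ and $\log(16T)\sim L$. By Lemma~\ref{lem:3}, the
left side of the condition in Theorem~\ref{th:4} is at most
$\sqrt{1-\epsilon}+o(1)$. \hfill$\square$

\medskip
Put $\sigma^2=\|\phi\|_2^2$ and $\nu(z)=\varphi(z)^2\psi(z)=\sum_j\nu_jz^j$, so
that $\psi-1=\varphi+\nu$. The next lemma collects what we need about
\eqref{eq:random}. Part (ii) is a Gaussian form of the upper bound of \citet{Ha}.

\begin{lem}\label{lem:4}
Fix $\tau<1$ and $\gamma>0$. With probability tending to one, \eqref{eq:random}
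satisfies the following.
\begin{itemize}
\item[(i)] $\sigma^2=(\tau^2+o(1))/L$ and $\max_j|\phi_j|\le2/\sqrt p$.
\item[(ii)] $\max_{|z|=1}|\varphi(z)|\le(1+\tau)/2$.
\item[(iii)] $\|\nu\|_2^2\le L^{-3/2}$.
\item[(iv)] In the complex case,
$|\sum_{j\ge n}\phi_j^2z^j|\le\sigma^2L/\sqrt p$ for all $n$ and all $|z|=1$.
\item[(v)] In the real case, $\sum_j\phi_j^4\le4\sigma^4/p$, and at most
$\gamma p$ indices satisfy $\phi_j^2\le\gamma^2\sigma^2/p$.
\end{itemize}
\end{lem}
\noindent\textbf{Proof}
Parts (i) and (v) follow from the law of large numbers and the normal tail bound.

For (ii), let $|e|=1$. The centred normal variable
$\re\{\overline e\,\varphi(e^{\ii\omega})\}$ has variance at most
\[
\frac{\tau^2}{2L}\Bigl(1+\min\Bigl\{1,\frac1{p|\sin\omega|}\Bigr\}\Bigr).
\]
Among $\lceil pL\rceil$ equally spaced frequencies, only $O(L^2)$ have
$|\sin\omega|<L/p$. Take a union bound over these two groups of frequencies and
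over a sufficiently fine finite set of directions $e$. For every fixed
$\tau'>\tau$, it shows that $|\varphi|\le\tau'$ on the grid with probability
tending to one. By Bernstein's inequality for the derivative, the maximum over the
circle exceeds the maximum over the grid by at most a factor $1+O(1/L)$.

For (iii), we have $E|\varphi(z)|^4\le3\tau^4/L^2$ for $|z|=1$, and $\psi$ is
bounded under (ii). Parseval's identity and Markov's inequality give the claim.

For (iv), the variables $g_j^2$ are independent and symmetric, and
$\sum_j|g_j|^4=O(p)$ with probability tending to one. Apply Hoeffding's inequality
to their random signs. It gives $|\sum_{j\ge n}g_j^2z^j|=O(\sqrt{pL})$
simultaneously for all $n\le p$ and for $p^2$ equally spaced points $z$. The
derivative is bounded by $p\sum_j|g_j|^2=O(p^2)$, so the bound extends to the
whole circle. Multiplying by $\tau^2/(pL)$ gives (iv). \hfill$\square$

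\medskip\noindent\textbf{Proof of Theorem~\ref{th:5}(a)}
The case $\tau<1$ follows from Lemma~\ref{lem:4}(ii). Let $\tau>1$. If $\phi$ is
stationary, each zero $\zeta$ of $1-\varphi$ satisfies $\re\{z/(z-\zeta)\}<1/2$
for $|z|=1$. Summing over the zeros gives
\begin{equation}\label{eq:lax}
\re\frac{\frac{p+1}{2p}\varphi(z)+\widetilde\varphi(z)}{\varphi(z)-1}\le\frac12,
\qquad
\widetilde\varphi(z)=\frac1p\sum_j\Bigl(j-\frac{p+1}2\Bigr)\phi_jz^j .
\end{equation}
Since $\tau/(\tau-1)>1$, there is $\eta\in(0,\tau-1)$ such that, for large $p$,
\eqref{eq:lax} fails at any point where $|\varphi-\tau|\le\eta$ and
$|\widetilde\varphi|\le\eta$.

Consider the points $z_k=e^{2\pi\ii k/p}$ with $p/8\le k\le3p/8$. In both the real
and the complex case, the $\varphi(z_k)$ are independent circularly symmetric
normal variables with variance $\tau^2/L$. At each $z_k$, direct summation gives
\[
E\bigl(\widetilde\varphi\,\overline\varphi\bigr)=0,\qquad
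E(\widetilde\varphi\varphi)=O\bigl(1/(pL)\bigr),\qquad
E|\widetilde\varphi|^2\le\tau^2/L .
\]
Conditionally on a value $\varphi(z_k)$ of modulus at most $2\tau$, the variable
$\widetilde\varphi(z_k)$ is therefore normal with mean $O(1/p)$ and variance at
most $\tau^2/L$. Its modulus exceeds $\eta$ with conditional probability at most
$p^{-c}$, where $c>0$ depends only on $\eta$ and $\tau$.

Take $0<\eta'<\min\{\eta,c\tau/2\}$. Then
\[
P(|\varphi(z_k)-\tau|\le\eta')=p^{-(1-\eta'/\tau)^2+o(1)}.
\]
By independence, some $k$ satisfies $|\varphi(z_k)-\tau|\le\eta'$ with probability
tending to one. The expected number of such $k$ that also have
$|\widetilde\varphi(z_k)|>\eta$ is at most $p^{2\eta'/\tau-c+o(1)}$, which tends
to zero. Hence \eqref{eq:lax} fails with probability tending to one.
\hfill$\square$

\medskip
In the remaining proofs, $\tau<1$ and $\phi$ is a deterministic vector with the
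properties in Lemma~\ref{lem:4}. We put $\phi_j=0$ for $j\notin\{1,\dots,p\}$. All
estimates are uniform in the sequence $\xi$. An event is \emph{negligible} if its
probability is $O(p^{-a})$ for every $a$. Write
\begin{equation}\label{eq:split}
\sum_{j\ge1}\psi_j\xi_{t-j}=Y_t+\sum_j\nu_j\xi_{t-j},\qquad
Y_t=\sum_j\phi_j\xi_{t-j}.
\end{equation}
By (iii) and \eqref{eq:HKZ}, the event $\{|\sum_j\nu_j\xi_{t-j}|>\eta\}$ is
negligible for each fixed $\eta>0$.

\medskip\noindent\textbf{Proof of the existence statements in Theorem~\ref{th:5}(b)--(d)}
Let $\xi_1,\dots,\xi_{2T}$ be admissible, with natural filtration $\F_t$, and put
$\xi_t=0$ for all other $t$. By Lemmas~\ref{lem:2} and \ref{lem:3} and by
\eqref{eq:split}, it suffices to find a constant $r_1<1$ such that
$P(\max_{t\le2T}|Y_t|>r_1)\to0$.

\emph{Real case.} For a unit vector $e$, the variable $\langle e,Y_t\rangle$ is a
martingale sum. Its increments are at most $4/\sqrt p$, and its predictable
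quadratic variation is at most $\sigma^2/(d-1)$. By \eqref{eq:Fr},
\[
P(\langle e,Y_t\rangle\ge x)\le p^{-(d-1)x^2/(2\tau^2)+o(1)}.
\]
We have $2T=p^{1+o(1)}$. A union bound over $t$ and a finite net of directions
shows that any $r_1>\tau\sqrt{2/(d-1)}$ will do. This proves (d) and the first
part of (c).

\emph{Complex case.} Fix $\eta>0$ with $\tau\sqrt{1+\eta}+2\eta<1$. Put
\[
\kappa_s=E(\xi_s^2\mid\F_{s-1}),\qquad
\Pi_{t,n}=\sum_{j\ge n}\phi_j^2\kappa_{t-j},
\]
so that $|\kappa_s|\le1$. Let $n_t$ be the largest $n\ge1$ with
$|\Pi_{t,n}|>\eta\sigma^2$, and put $n_t=0$ if there is none.

We first count the times with $n_t>0$. By (i), we can divide $\{1,\dots,p\}$ into
$O(1/\eta)$ intervals, on each of which $\sum|\phi_j|^2\le\eta\sigma^2/2$. If
$n_t>0$, then $|\Pi_{t,n}|>\eta\sigma^2/2$ at the left endpoint $n$ of one of
them. For each fixed $n$, Parseval's identity and (iv) give
\[
\sum_t|\Pi_{t,n}|^2\le2T\sigma^4L^2/p=O(\sigma^4L^4).
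\]
Hence, for every outcome, only $O(L^4)$ times $t$ have $n_t>0$.

Write $Y_t=Y_t'+Y_t''$, where $Y_t'$ contains the terms with $j>n_t$. For $j\ge1$,
the events $\{n_t\ge j\}$ and $\{n_t=j\}$ belong to $\F_{t-j-1}$. Thus, for
$|e|=1$, the variable $\re(\overline eY_t')$ is a martingale sum. Its predictable
quadratic variation is
\[
\frac12\sum_{j>n_t}|\phi_j|^2E(|\xi_{t-j}|^2\mid\F_{t-j-1})
+\frac12\re\bigl(\overline e^{\,2}\,\Pi_{t,n_t+1}\bigr)\le\frac{1+\eta}2\sigma^2 .
\]
As in the real case, \eqref{eq:Fr} gives
$\max_{t\le2T}|Y_t'|\le\tau\sqrt{1+\eta}+\eta$ with probability tending to one.

If $n_t=0$, then $Y_t''=0$. Conditionally on $n_t=n\ge1$, we can apply
\eqref{eq:HKZ} to $Y_t''=\sum_{j\le n}\phi_j\xi_{t-j}$. It gives $|Y_t''|>\eta$
with conditional probability at most $p^{-c}$, where $c>0$ depends only on $\eta$
and $\tau$. Therefore
\[
\sum_{t\le2T}P(|Y_t''|>\eta)\le p^{-c}\,E\#\{t:n_t>0\}=O(p^{-c}L^4)\to0 .
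\]
We may take $r_1=\tau\sqrt{1+\eta}+2\eta$. This proves (b). \hfill$\square$

\medskip\noindent\textbf{Proof of the non-existence statement in Theorem~\ref{th:5}(c)}
Let $1/\sqrt2<\tau<1$. Choose $x$ with $1<x<\sqrt2\,\tau$, and then $\eta>0$ with
$x(1-2\eta)>1+2\eta$. Put $\gamma=\eta^2/16$ and $n=\lfloor\gamma p\rfloor$.
Suppose that, for arbitrarily large $p$, a stationary circular process satisfies
\eqref{eq:AR} for a real $\phi$ with the properties in Lemma~\ref{lem:4}. Let $P$
be its law, and write its innovations as $\xi_s=\xi_s'+\ii\xi_s''$.

The left side of \eqref{eq:split} is $m_t$, and $|m_t|\le1$. Hence
\begin{equation}\label{eq:neg1}
\{|Y_t|>1+\eta\}\quad\text{is negligible for each }t .
\end{equation}
The linear map from $\xi$ to $(m_s)_{-p\le s<n}$ has bounded operator norm, by
(ii). Its squared Hilbert--Schmidt norm is $O(p/L)$, by (i) and (iii). By
\eqref{eq:HKZ},
\begin{equation}\label{eq:neg2}
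\Bigl\{\sum_{-p\le s<n}|m_s|^2>\gamma p\Bigr\}\quad\text{is negligible.}
\end{equation}

\emph{Step 1: forcing the innovations onto a line.} Put
$\lambda=4/(\gamma^3\sigma^2)=O(L)$, and define a probability measure $Q$ by
\[
\frac{dQ}{dP}=\prod_{j=1}^p(1+\lambda\phi_j\xi'_{-j}).
\]
The factors are $1+o(1)$ uniformly. Moreover,
$E(dQ/dP)^2\le e^{\lambda^2\sigma^2}=p^{O(1)}$. By the Cauchy--Schwarz inequality,
the events \eqref{eq:neg1} and \eqref{eq:neg2} are also negligible under $Q$.

Put $q_s=E_P(\xi_s'^2\mid\F_{s-1})$. Then
$E_Q(\xi'_{-j}\mid\F_{-j-1})=\lambda\phi_jq_{-j}$, so
\[
\re Y_0=\lambda\sum_j\phi_j^2q_{-j}+N,
\]
where $N$ is a martingale sum under $Q$. Given the past, each of $\xi'_s$ and
$\xi''_s$ lies in an interval of length $2$. The Azuma--Hoeffding inequality gives
$Q(N<-2)\le e^{-2/\sigma^2}\le p^{-2}$. Together with \eqref{eq:neg1}, this shows
that
\[
\sum_j\phi_j^2q_{-j}\le4/\lambda=\gamma^3\sigma^2
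\]
outside an event of $Q$-probability $O(p^{-2})$.

On this good event, (v) gives $\sum_{-p\le s<0}q_s\le2\gamma p$. Put
$a_s=|m_s|^2+q_s$. By \eqref{eq:MA},
$a_s=1-E_P(\xi_s''^2\mid\F_{s-1})\in[0,1]$. Using \eqref{eq:neg2} and
$n\le\gamma p$, we obtain $\sum_{-p\le s<n}a_s\le4\gamma p$ outside an event of
$Q$-probability $O(p^{-2})$. The Cauchy--Schwarz inequality and (v) then give
\begin{equation}\label{eq:line}
\sum_s\phi_{k-s}^2a_s\le(4\sigma^4/p)^{1/2}(4\gamma p)^{1/2}=\eta\sigma^2
\qquad\text{for all }1\le k\le n .
\end{equation}

\emph{Step 2: a forecast with almost no drift.} Put
$\Delta_s=E_Q(\xi_s''\mid\F_{s-1})$ and $D_k=\sum_s\phi_{k-s}\Delta_s$. Since
$|\Delta_s|\le\lambda|\phi_{-s}|$, Parseval's identity and (ii) give
\[
\sum_kD_k^2\le\sum_s\Delta_s^2\le\lambda^2\sigma^2=O(L).
\]
Hence there is a deterministic $k\in\{1,\dots,n\}$ with $Q(|D_k|>\eta)=O(L/p)$.
Fix this $k$, and put
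\[
\zeta_s=\phi_{k-s}(\xi_s''-\Delta_s),\qquad
M=\sum_s\zeta_s=\im Y_k-D_k,\qquad
S=\sum_sE_Q(\zeta_s^2\mid\F_{s-1}).
\]
The $\zeta_s$ are martingale differences under $Q$, with
$|\zeta_s|\le4/\sqrt p$ and $S\le\sigma^2$. The conditional variance of $\xi_s''$
under $Q$ is $1-a_s+o(1)$ uniformly. By \eqref{eq:neg1} and \eqref{eq:line}, the
event
\[
F=\{S<(1-2\eta)\sigma^2\}\cup\{M>1+2\eta\}
\]
therefore satisfies $Q(F)=O(L/p)$.

\emph{Step 3: pushing this forecast out of the disc.} Put
$\mu=x/\sigma^2=O(L)$, and define $Q'$ by $dQ'/dQ=\prod_s(1+\mu\zeta_s)$. Under
$Q'$, the variable $M-\mu S$ is a martingale sum with variance at most
$\sigma^2\to0$. Outside $F$, we have $M-\mu S\le1+2\eta-x(1-2\eta)$, which is a
fixed negative number. Hence $Q'(F)\to1$.

Since $(1+y)\log(1+y)=y+y^2/2+O(|y|^3)$ near zero, the relative entropy satisfies
\[
\mathrm{KL}(Q'\,\|\,Q)\le(1+o(1))\frac{\mu^2\sigma^2}2
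=\Bigl(\frac{x^2}{2\tau^2}+o(1)\Bigr)L .
\]
The data processing inequality for the partition $\{F,F^c\}$ gives
\[
Q'(F)\log\frac1{Q(F)}\le\mathrm{KL}(Q'\,\|\,Q)+\log2 .
\]
The left side is at least $(1-o(1))L$. Thus $x^2\ge2\tau^2$, which contradicts the
choice of $x$. \hfill$\square$

\end{document}
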